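# A Short Analysis of Hyperplane Rounding for the MAX-2-Local Hamiltonian Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallgren, Lee, and Parekh gave a randomized polynomial-time algorithm that, for a 2-local Hamiltonian on qubits with positive semidefinite terms, finds a product state whose expected energy is at least 0.328 times the largest eigenvalue. We give a short, self-contained proof of this theorem, which shows that the same algorithm has ratio at least 0.4. The proof applies the one-variable inequality of Goemans and Williamson to each Pauli term and bounds the total loss by Cauchy–Schwarz. It needs neither the Grothendieck-type inequality of the original analysis nor the Hermite expansions behind the later 0.387-approximation of Parekh and Thompson.

## 1 Introduction

Estimating an extreme eigenvalue of a 2-local Hamiltonian is QMA-complete [8], and the problem occupies the place in quantum complexity that constraint satisfaction occupies in classical complexity. As in the classical case, one would like to know what fraction of the optimum an efficient algorithm can guarantee. A common approach is to solve a semidefinite program (SDP) and round the solution to a product state. Such algorithms are easy to state. Their analysis for general interactions has been harder, since a single term has sixteen real parameters. This paper shows that it is enough to keep track of the trace of each term and the sum of the absolute values of its Pauli coefficients.

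### The MAX-2-Local Hamiltonian problem

The input to MAX-2-Local Hamiltonian (MAX-2-LH) is a sum $H$ of positive semidefinite (PSD) terms, each acting on two of $n$ qubits. We look for a state whose energy is a large fraction of OPT, the largest eigenvalue of $H$. Diagonal terms give weighted MAX-2-CSP. The maximally mixed state always earns at least $\mathrm{OPT}/4$. When $H$ is a single projector onto a Bell state, no product state earns more than $\mathrm{OPT}/2$.

### Related work

The problem is due to Gharibian and Kempe [4], who proved nonconstructively that some product state has energy at least $\mathrm{OPT}/2$.

Hallgren, Lee, and Parekh [7] obtained the first constant improvement over $1/4$ by an efficient algorithm. Their main theorem [7, Theorem 13] gives ratio 0.328. Its proof attaches a $7\times 7$ PSD matrix to every term and applies a Grothendieck-type inequality of Briët, de Oliveira Filho, and Vallentin [2], which rests on functions of positive type on the sphere. The dimension-dependent constant of [2] matters there: with the usual constant $2/\pi$, the same calculation gives only 0.303. The proof also uses an extra SDP constraint for each term.

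Parekh and Thompson [10] reached 0.387 with a different relaxation and rounding. They bring each term to a standard form by singular value decompositions and then estimate Hermite expansions. This is the best previously proved ratio that we know of for general PSD terms.

More is known for Quantum Max Cut, where every term is a multiple of the singlet projector. There product states achieving 0.498 [5] and $1/2$ [11] can be found efficiently. The extension of the latter ratio to all PSD terms is stated in [11] as a conjecture, with numerical support.

### Our results

We prove that the algorithm of [7] has ratio at least 0.4 on every instance of MAX-2-LH (Theorem 6). This contains the main theorem of [7]. The guarantee remains valid if two families of constraints are deleted from their SDP.

The idea is to accept an additive error on each Pauli term. Hyperplane rounding preserves 0.878 of the term's SDP value, up to a loss of 0.122 times the absolute value of its coefficient. For a PSD matrix on two qubits, the fifteen non-identity coefficients have absolute values summing to at most $\sqrt{45}$ times the identity coefficient. The identity part of $H$, which every state earns in full, therefore pays for the loss.

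In Section 4 the same calculation gives 0.567 when all terms are weighted projectors of rank 2, and 0.754 for rank 3. The corresponding ratios in [10] are 0.565 and 0.764, so theirs is the better bound for rank 3.

The ingredients are all known, and our contribution is the observation that they suffice. The algorithm, including the sign flip that handles 1-local terms, is from [7], as are Claim 4 and inequality (2) below. Lemma 2 is the form of the Goemans–Williamson bound that they use for negative edge weights [6]. It has recently been applied to the transverse field Ising model [9]. Charging the rounding error to the sum of the absolute values of the coefficients is a device of Charikar and Wirth [3], which Bravyi, Gosset, König, and Temme [1] used to get ratio $\Omega(1/\log n)$ for traceless Hamiltonians. A reduction from traceless Hamiltonians to a classical problem, losing a factor of 3, appears in [10].

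### Open questions

We do not know the exact ratio of the algorithm, and we do not claim that 0.4 is tight. The conjectured efficient $1/2$-approximation by product states [11] is not settled by our argument.

## 2 Background

### 2.1 Approximating quantum problems

▶ **Definition 1** (MAX-2-LH). *An instance consists of a set $E$ of pairs $(p,q)$ with $1\le p<q\le n$, and a $4\times4$ PSD matrix $H_{pq}$ acting on qubits $p,q$ for each pair. We put $H=\sum_{(p,q)\in E}H_{pq}\otimes I_{[n]\setminus\{p,q\}}$ and $\mathrm{OPT}=\lambda_{\max}(H)$. The energy of a state $\rho$ is $\operatorname{Tr}(H\rho)$.*

### 2.2 A lemma on randomized rounding

Throughout, $\alpha:=0.878$ and $\operatorname{sgn}(0):=1$. We need one fact about random hyperplanes, and we include its proof.

▶ **Lemma 2** ([6]). *Let $u,v\in\mathbb R^N$ be unit vectors, $N\ge2$, and let $x=\operatorname{sgn}(u\cdot r)$ and $y=\operatorname{sgn}(v\cdot r)$, where $r$ is a uniformly random unit vector. For every real $a$,*
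$$\mathbb E[a\,xy]\ \ge\ \alpha\,a\,(u\cdot v)-(1-\alpha)|a|.$$

**Proof.** By scaling, and replacing $v$ by $-v$ if necessary, we may take $a=-1$. Let $\theta\in[0,\pi]$ be the angle between $u$ and $v$. A random hyperplane separates them with probability $\theta/\pi$, so $\mathbb E[-xy]=2\theta/\pi-1$. The assertion thus reads $2\theta/\pi\ge\alpha(1-\cos\theta)$.

Since $0.725\,\alpha<2/\pi$, it suffices to check that $f(\theta)=0.725\,\theta-1+\cos\theta$ is nonnegative on $[0,\pi]$. We have $f(0)=0$. The only other local minimum is at the obtuse angle with $\sin\theta=0.725$. There $\theta>2.33$ and $\cos\theta>-0.689$, so $f(\theta)>0.725\cdot2.33-1.689>0$. ◀

### 2.3 Notation

We follow the notation of [7]. The Pauli matrices $I,X,Y,Z$ are written $W_0,W_1,W_2,W_3$, and $W_{pi}$ is $W_i$ acting on qubit $p$. The sixteen matrices $W_i\otimes W_j$ are orthogonal in the trace inner product, and each has squared norm 4.

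## 3 The algorithm and analysis

### The setup

Expand each term as $H_{pq}=\sum_{i,j=0}^3C_{pqij}\,W_i\otimes W_j$, with real coefficients $C_{pqij}=\frac14\operatorname{Tr}(H_{pq}(W_i\otimes W_j))$. Let $\sum'$ denote the sum over all $(p,q)\in E$ and the fifteen pairs $(i,j)\neq(0,0)$. Define
$$c:=\frac14\sum_{(p,q)\in E}\operatorname{Tr}H_{pq},\qquad \Lambda:={\sum}'|C_{pqij}|,$$
so that $H=cI+\sum' C_{pqij}W_{pi}W_{qj}$. Positivity of the terms enters the analysis only through the next lemma.

▶ **Lemma 3.** *For every instance of MAX-2-LH, $\mathrm{OPT}\le4c$ and $\Lambda\le3\sqrt5\,c$.*

**Proof.** Fix an edge and let $t=\operatorname{Tr}H_{pq}$. The eigenvalues of $H_{pq}$ are nonnegative, so $H_{pq}\preceq tI$ and $\operatorname{Tr}(H_{pq}^2)\le t^2$. Summing the first inequality over the edges gives $\mathrm{OPT}\le4c$. By orthogonality, the second gives
$$\sum_{(i,j)\ne(0,0)}C_{pqij}^2=\frac{\operatorname{Tr}(H_{pq}^2)}4-\frac{t^2}{16}\le3\Big(\frac t4\Big)^2.\tag{1}$$
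By Cauchy–Schwarz, the absolute values of these fifteen coefficients sum to at most $\sqrt{15\cdot3}\;t/4=3\sqrt5\;t/4$. Now sum over the edges. ◀

### A semidefinite program relaxation

Let $N=4n+1$. The relaxation has a vector for each Pauli matrix on each qubit.
$$
\begin{aligned}
\text{Maximize}\quad& c+{\sum}'C_{pqij}\;v_{pi}\cdot v_{qj}\\
\text{subject to}\quad& v_0,\ v_{pi}\ \text{ are unit vectors in }\mathbb R^N\quad(p\in[n],\ 0\le i\le3),\\
& v_{p0}=v_0\quad(p\in[n]).
\end{aligned}\tag{S}
$$
The program (S1) of [7] is (S) with two more families of constraints:
$$v_{pi}\cdot v_{pj}=0\quad(p\in[n],\ 1\le i<j\le3),\qquad \sum_{i,j=0}^3C_{pqij}\,v_{pi}\cdot v_{qj}\le\operatorname{Tr}H_{pq}\quad((p,q)\in E).$$
Our analysis has no use for them. We treat both programs so that the theorem applies to the algorithm of [7] exactly as stated there.

▷ **Claim 4** ([7]). *Both (S) and (S1) have value at least* OPT.

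**Proof.** Let $|\phi\rangle$ be a unit eigenvector of $H$ with eigenvalue OPT. Regard $\mathbb C^{2^n}$ as a real space with inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$, and take $v_0=|\phi\rangle$ and $v_{pi}=W_{pi}|\phi\rangle$. These unit vectors span at most $N$ real dimensions, and $v_{p0}=v_0$. Since $v_{pi}\cdot v_{qj}=\operatorname{Re}\langle\phi|W_{pi}W_{qj}|\phi\rangle$, the objective equals $\langle\phi|H|\phi\rangle=\mathrm{OPT}$. The extra constraints of (S1) hold because $X,Y,Z$ anticommute and $H_{pq}\preceq(\operatorname{Tr}H_{pq})I$. ◁

▶ **Remark 5.** We write the analysis for an optimal SDP solution. A solution within $c/1000$ of optimal can be computed in polynomial time. Since $c=2^{-n}\operatorname{Tr}H\le\mathrm{OPT}$, using it lowers the bound (3) below by less than $0.0003\,\mathrm{OPT}$. All the ratios we state leave room for this.

### The algorithm and analysis

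**Algorithm 1** (Hallgren, Lee, and Parekh [7]).

1. Solve (S1), or alternatively (S).
2. Draw a uniformly random unit vector $r\in\mathbb R^N$. Put $x_0=\operatorname{sgn}(v_0\cdot r)$ and $x_{pi}=\operatorname{sgn}(v_{pi}\cdot r)$ for all $p,i$.
3. Put $s=\operatorname{sgn}(L)$, where
$$L:=\sum_{(p,q)\in E}\ \sum_{i=1}^3\big(C_{pqi0}\,x_{pi}x_0+C_{pq0i}\,x_0x_{qi}\big).$$
4. Return $\rho=\bigotimes_p\rho_p$, where
$$\rho_p=\frac12\Big(I+\frac{s\,x_0}{\sqrt3}\sum_{i=1}^3x_{pi}W_i\Big).$$

▶ **Theorem 6.** *For every 2-local Hamiltonian on qubits with PSD terms, Algorithm 1, with either SDP, returns in polynomial time a pure product state $\rho$ satisfying $\mathbb E\operatorname{Tr}(H\rho)\ge0.4\,\mathrm{OPT}$.*

**Proof.** The SDP has polynomial size and the other steps are elementary. Each $\rho_p$ has a Bloch vector of length one, so it is a pure state.

Let $Q:=\sum_{(p,q)\in E}\sum_{i,j=1}^3C_{pqij}\,x_{pi}x_{qj}$. We have $\operatorname{Tr}(\rho_pW_i)=s\,x_0x_{pi}/\sqrt3$ for $i\ge1$, and $x_{p0}=x_0$. Hence, for every $r$,
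$$\operatorname{Tr}(H\rho)=c+\frac{|L|}{\sqrt3}+\frac Q3\ \ge\ c+\frac{L+Q}3=c+\frac13{\sum}'C_{pqij}\,x_{pi}x_{qj}.\tag{2}$$
Apply Lemma 2 to each summand, and then use Claim 4:
$$
\begin{aligned}
\mathbb E\operatorname{Tr}(H\rho)&\ \ge\ c+\frac\alpha3{\sum}'C_{pqij}\;v_{pi}\cdot v_{qj}-\frac{1-\alpha}3\Lambda\\
&\ \ge\ c+\frac\alpha3(\mathrm{OPT}-c)-\frac{1-\alpha}3\Lambda.
\end{aligned}\tag{3}
$$
By Lemma 3, $\Lambda\le3\sqrt5\,c$ and $c\ge\mathrm{OPT}/4$. Therefore
$$
\begin{aligned}
\mathbb E\operatorname{Tr}(H\rho)&\ \ge\ \frac\alpha3\,\mathrm{OPT}+\Big(1-\frac\alpha3-\sqrt5\,(1-\alpha)\Big)c\\
&\ \ge\ 0.292\,\mathrm{OPT}+0.434\,c\ \ge\ 0.4005\,\mathrm{OPT}.
\end{aligned}
$$
◀

## 4 Improved approximation for projectors of higher rank

When the spectrum of each term is known, Lemma 3 can be sharpened, and nothing else needs to change. For projectors of rank $k$, the maximally mixed state has ratio $k/4$. Whether this can be beaten for $k=3$ was asked in [7] and answered positively in [10]. The next theorem shows that Algorithm 1 already beats it.

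▶ **Theorem 7.** *Fix $k\in\{2,3\}$, and suppose that every term is $H_{pq}=w_{pq}P_{pq}$ with $w_{pq}\ge0$ and $P_{pq}$ a two-qubit projector of rank $k$. Then the output of Algorithm 1 has expected energy at least $0.567\,\mathrm{OPT}$ if $k=2$, and at least $0.754\,\mathrm{OPT}$ if $k=3$.*

**Proof.** Let $w=\sum_{(p,q)\in E}w_{pq}$. Then $c=kw/4$ and $\mathrm{OPT}\le w$. The sum of squares in (1) now equals $w_{pq}^2\,k(4-k)/16$, so Cauchy–Schwarz gives $\Lambda\le w\sqrt{15k(4-k)}/4$. Substituting in (3),
$$\mathbb E\operatorname{Tr}(H\rho)\ \ge\ \frac\alpha3\,\mathrm{OPT}+\left[\Big(1-\frac\alpha3\Big)\frac k4-\frac{1-\alpha}{12}\sqrt{15k(4-k)}\right]w.$$
The bracket exceeds $0.2749$ for $k=2$ and $0.4622$ for $k=3$. As $\alpha/3>0.2926$ and $w\ge\mathrm{OPT}$, the ratios are at least $0.5675$ and $0.7548$. ◀
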